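# Necessary and Sufficient Conditions for Differentiable Koopman Coordinates at Unstable Hyperbolic Equilibria of 1-D Semilinear Parabolic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koopman-based control of semilinear parabolic systems presupposes that a local diffeomorphism maps the uncontrolled dynamics to their linearization. This paper determines exactly when this holds at a hyperbolic, possibly unstable, equilibrium of a scalar reaction-diffusion equation on an interval, with Neumann boundary conditions, state space $H^1$ and a sufficiently smooth reaction term. All principal Koopman eigenfunctionals exist as $C^1$ functionals if and only if finitely many explicit resonance integrals vanish. They can then be chosen to form a bi-Lipschitz coordinate system, in which the boundary controlled system has an exact modal representation. A conjugacy by a $C^1$ diffeomorphism exists if and only if a second finite family of integrals vanishes as well. This second obstruction arises in the limit of high spatial frequencies. The underlying construction applies to self-adjoint problems with discrete spectrum and smooth nonlinearities without loss of derivatives. There it gives a bi-Lipschitz, Gâteaux differentiable conjugacy at a hyperbolic equilibrium whenever finitely many Sylvester equations have bounded solutions, without any condition on the gaps between eigenvalues.

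## I. Introduction

*1) Background and Motivation:* Eigenfunctionals of the Koopman operator are nonlinear functionals of the state of a PDE that evolve linearly in time (see [17], [18]). Deutscher and Enderes [8] use them to stabilize unknown semilinear parabolic systems from data. Their approach rests on the hypothesis that the uncontrolled system is conjugate to its linearization by a local diffeomorphism [8, Assumption 2]. Differentiability is essential there, because the input vector field of their model is the boundary value of the functional derivative of the eigenfunctionals. The Hartman–Grobman theorem of Lu [15], to which they refer, provides only a homeomorphism. Hence it does not settle the hypothesis, even for the example in [8].

Topological conjugacies are also known for the Cahn–Hilliard and phase-field equations [1]. Liu, Lu and Shi recently obtained them for the Navier–Stokes equation on $\mathbb T^3$ and for reaction-diffusion equations on tori (see [14] and the work cited there). Smooth eigenfunctionals at *stable* equilibria are constructed in [11] for finite dimensions and in [6] for semiflows. Analytic linearizations of evolution equations are obtained in [19] under conditions on the resonances of all orders.

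In finite dimensions, differentiable conjugacy is well understood. Smooth contractions are always $C^1$-linearizable [9]. At a saddle, a quadratic resonance between a stable and an unstable mode can prevent this [10, Ch. IX], and the absence of such resonances is sufficient (see Belitskii [2] and the refinements in [5]). Extensions to saddles in Banach spaces, such as [20], assume invertible dynamics. These arguments treat finitely many spectral bands and use backward orbits. A parabolic system has infinitely many decay rates, and most of its states have no backward orbit.

*2) Contribution:* This paper decides the conjugacy hypothesis for the systems of [8] at hyperbolic equilibria. The state space is $H^1(0,1)$, and the reaction term $f(z,x)$ is smooth in $x$ with one derivative in $z$. Let $(\lambda_i,\phi_i)$ be the eigenpairs of the linear part $\mathcal A$, and let $f_l=\partial_x^lf(\cdot,0)$. Consider the conditions

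$$\int_0^1 f_2\,\phi_i\phi_j\phi_k\,\mathrm dz=0\quad\text{whenever }\lambda_j>0>\lambda_k,\ \ \lambda_j+\lambda_k=\lambda_i,\tag{R}$$

$$\int_0^1\big(f_3-f_2\,\mathcal A^{-1}f_2\big)\phi_j\phi_k\,\mathrm dz=0\quad\text{whenever }\lambda_j>0>\lambda_k,\ \ \lambda_j+\lambda_k=0.\tag{R$_\infty$}$$

Each consists of finitely many equations. Condition (R) is shown to be equivalent to the existence of all principal eigenfunctionals in the class $C^1$, and also to the existence of a bi-Lipschitz, Gâteaux differentiable conjugacy (Theorem 2). **A conjugacy by a $C^1$ diffeomorphism exists if and only if (R) and (R$_\infty$) both hold** (Theorem 3). Condition (R) corresponds to the classical obstruction. Condition (R$_\infty$) has no counterpart in finite dimensions, since zero is not an eigenvalue. It acts as a resonance "$\lambda_\infty+\lambda_j+\lambda_k=\lambda_\infty$" at infinite frequency.

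Sufficiency follows from an abstract construction that also covers unstable equilibria in several space dimensions (Theorem 1). The stable modes are added band by band, with values in an algebra of functions on the unstable manifold, and the corrections are summed by almost orthogonality. Several ingredients are borrowed. Mapping linear solutions to nonlinear ones is the viewpoint of the parameterization method [7], and the successive splitting of variables goes back to [2], [9]. The variational equation is reduced in the spirit of Levinson [12], using the Fourier method for Sylvester equations from [3]. The spatial mean of the linearized reaction term appears in the averaging principle of [16], and its removal resembles the gauge transformation in [4].

*3) Organization:* Sec. II formulates the problem. Sec. III simplifies the dynamics along the unstable manifold, and Sec. IV constructs the linearizing map. The necessary and sufficient conditions are proved in Sec. V. Sec. VI includes the boundary input, and Sec. VII contains examples.

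## II. Problem Formulation

*1) Semilinear Parabolic System:* The system of interest is

$$\dot x=\rho x''+a(z)x+f(z,x),\qquad x'(0,t)=0,\quad x'(1,t)=u(t)\tag{1}$$

on $0<z<1$. Except in Sec. VI, the input is $u=0$. Let $\mathcal Ah=\rho h''+ah$ with homogeneous Neumann conditions.

**Assumption 1 (Regularity and hyperbolicity).** The coefficients satisfy $\rho>0$ and $a\in C[0,1]$. The derivatives $\partial_x^lf$ and $\partial_z\partial_x^lf$ are continuous for all $l\ge0$, and $f(\cdot,0)=\partial_xf(\cdot,0)=0$. Zero is not an eigenvalue of $\mathcal A$.

Compared with [8], analyticity in $x$ is dropped and one derivative in $z$ is added. The eigenvalues are simple. Together with the $L_2$-normalized eigenfunctions they satisfy

$$\lambda_k=-\rho\pi^2(k-1)^2+O(1),\qquad \phi_k(z)=\sqrt2\cos((k-1)\pi z)+O(1/k)\tag{2}$$

uniformly in $z$ (see [13]).

*2) Abstract System:* Most of the analysis concerns

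$$\dot x=Ax+F(x).\tag{3}$$

**Assumption 2 (Abstract setting).** The operator $A$ is self-adjoint on a real Hilbert space $X$. It has an orthonormal eigenbasis $e_i$ with eigenvalues $\lambda_1\ge\lambda_2\ge\dots\to-\infty$. The map $F$ is $C^\infty$ from a neighborhood of $0\in X$ into $X$, with $F(0)=0$ and $DF(0)=0$.

Solutions are mild solutions. Equivalently, they are continuous $X$-valued functions whose modal coordinates satisfy the corresponding scalar equations. Write $X=X_u\oplus X_0\oplus X_s$ according to the sign of the eigenvalues, and let $m=\dim X_u$. A kernel $X_0$ is admitted for the proof of Theorem 3.

System (1) has this form on the algebra $X=H^1(0,1)$ with the inner product $\int_0^1(\rho x'y'+(c-a)xy)\,\mathrm dz$, where $c>\max a$. Here $F(x)=f(\cdot,x)$ and $e_i=\phi_i/\|\phi_i\|_X$.

*3) Conjugacy Problem:* A *conjugacy* is a homeomorphism $\Phi$ between open neighborhoods of $0\in X$ such that $\Phi(0)=0$ and

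$$\Phi(x(t))=\mathrm e^{tA}\Phi(x(0))\tag{4}$$

as long as the solution $x$ stays in the domain of $\Phi$. It is a *Gâteaux conjugacy* if $\Phi$ and $\Phi^{-1}$ are Lipschitz and have strongly continuous Gâteaux derivatives. It is a *$C^1$ conjugacy* if $\Phi$ is a $C^1$ diffeomorphism in the Fréchet sense. In both cases $D\Phi(0)$ is invertible and commutes with $\mathrm e^{tA}$, so $D\Phi(0)=I$ may be assumed.

A *principal eigenfunctional* $\varphi_i$ is a $C^1$ functional near $0$ with $\varphi_i[0]=0$ and $D\varphi_i[0]=\langle\cdot,e_i\rangle$, such that $\varphi_i[x(t)]=\mathrm e^{\lambda_it}\varphi_i[x(0)]$ along solutions in its domain. The problem is to decide when these objects exist.

For an operator $B$ write $B_{ik}=\langle Be_k,e_i\rangle$. Define

$$Q_j=D^2F(0)(e_j,\cdot)\in\mathcal L(X_s,X),\qquad j=1,\dots,m.$$

For (3), condition (R) means that $(Q_j)_{ik}=0$ whenever $\lambda_i=\lambda_j+\lambda_k$. This agrees with the integral form for (1). Two further conditions are needed.

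- **(S)** For each $j\le m$ there is a bounded operator $J_j\in\mathcal L(X_s,X)$ that solves the Sylvester equation $(\lambda_j+\lambda_k-\lambda_i)(J_j)_{ik}=(Q_j)_{ik}$.
- **(D)** One has $\lambda_k-\lambda_{k+1}\to\infty$ and $\sum_{\lambda_k<0}|\lambda_k|^{-1}<\infty$. Moreover, the functions $x\mapsto(DF(x))_{kk}$ tend to zero in the $C^2$ norm on a fixed ball around $0$ as $k\to\infty$.

## III. Dynamics Along the Unstable Manifold

In Secs. III and IV, Assumption 2 and (S) hold. Rescale time so that all nonzero eigenvalues satisfy $|\lambda_i|\ge4$. Rescale the state by replacing $F$ with $\delta^{-1}F(\delta\,\cdot)$. Then the $J_j$ are $O(\delta)$, and so are $F$ and its first four derivatives on any fixed ball. The number $\delta>0$ is taken sufficiently small. Constants $C$ are independent of $\delta$ and of the band index $n$ used below. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and has compact support in $(-2,2)$.

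*1) Function Spaces:* Identify $X_u$ with $\mathbb R^m$, and let $\mathcal D=(-2,2)^m$. Put

$$p^j=(p_1,\dots,p_j,0,\dots,0),\qquad r_j(p)=\max_{i\le j}|p_i|^{1/\lambda_i},\qquad \chi_j(p)=\prod_{i\le j}\chi(p_i).$$

Then $r_j(\mathrm e^{tA}p)=\mathrm e^tr_j(p)$. A $C^1$ function $g$ from $\mathcal D$ to a Banach space $E$ decomposes as

$$g=g(0)+\sum_jp_j\partial_jg(0)+\sum_jR_jg,\qquad R_jg(p)=g(p^j)-g(p^{j-1})-p_j\partial_jg(0).\tag{5}$$

For a function $h$ of $p^j$ that vanishes for $p_j=0$, and for $\kappa>\lambda_j$, let

$$[h]_{j,\kappa}=\max_{i\le j}\ \sup_{p^j\ne0}\ r_j^{\lambda_i-\kappa}\|\partial_ih\|.$$

Integration in $p_j$ gives $\|h\|\le[h]_{j,\kappa}r_j^\kappa$. Hence, if $h$ is defined on $\mathcal D$, then $\chi_jh$ extends to all $p$ with $[\chi_jh]_{j,\kappa}\le C[h]_{j,\kappa}$. For globally defined $h$,

$$[h\circ\mathrm e^{tA}]_{j,\kappa}=\mathrm e^{\kappa t}[h]_{j,\kappa}.\tag{6}$$

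For $\nu=1,2,3$, let $\mathcal U^\nu(E)$ be the Banach space with the norm

$$\|g\|_\nu=\|g(0)\|+\sum_j\|\partial_jg(0)\|+\sum_j[R_jg]_{j,\lambda_j+\nu}.$$

The embeddings $\mathcal U^3\subset\mathcal U^2\subset\mathcal U^1\subset C_b^1(\mathcal D)$ are continuous. The subspace with $g(0)=0$ and $Dg(0)=0$ is denoted by $\mathcal U_0^\nu$. For $m=0$ one has $\mathcal U^\nu(E)=E$.

**Lemma 1 (Compositions and products).** If $\Theta$ is $C^2$ on a ball containing the range of $g$, then $\|\Theta\circ g\|_\nu\le C\|\Theta\|_{C^2}(1+\|g\|_\nu)^2$. Bounded bilinear products satisfy $\|gh\|_\nu\le C\|g\|_\nu\|h\|_\nu$. If $g(0)=0$ and $h(0)=0$, then $gh\in\mathcal U_0^3$ and $\|gh\|_3\le C\|g\|_1\|h\|_1$.

*Proof.* Let $q=p^{j-1}$ if $i<j$, and $q=0$ if $i=j$. Then $\partial_iR_jg=\partial_ig(p^j)-\partial_ig(q)$ and $|p^j-q|\le Cr_j^{\lambda_j-\lambda_i+4}$. The first estimate follows from

$$\partial_iR_j(\Theta\circ g)=D\Theta(g(p^j))\,\partial_iR_jg+\big[D\Theta(g(p^j))-D\Theta(g(q))\big]\partial_ig(q).$$

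If $D\Theta(g(0))=0$, the first term gains the factor $|p^j|\le Cr_j^4$, so that $\Theta\circ g\in\mathcal U^3$. Applying both observations to a bilinear $\Theta$ and normalizing the factors gives the remaining claims. ∎

*2) Homological Equation:* Let $E=\mathcal L(X_s,X)$ and $\omega_{ik}=\lambda_i-\lambda_k$. Write a real function $K\in H^1(\mathbb R)$ as $K(\omega)=\int\hat K(\tau)\mathrm e^{\mathrm i\tau\omega}\mathrm d\tau$. For $B\in E$ define the strong integral $K\star B=\int\hat K(\tau)\mathrm e^{\mathrm i\tau A}B\mathrm e^{-\mathrm i\tau A}\mathrm d\tau$. Since $\mathrm e^{\mathrm i\tau A}$ is unitary on the complexified space,

$$(K\star B)_{ik}=K(\omega_{ik})B_{ik},\qquad\|K\star B\|\le\|\hat K\|_{L_1}\|B\|\le C\|K\|_{H^1}\|B\|.\tag{7}$$

The same holds for $E=X$, whose elements are viewed as single columns with $\omega_{ik}=\lambda_i$. Let $L=\sum_j\lambda_jp_j\partial_j$.

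**Lemma 2 (Homological equation).** For both choices of $E$ and for $\nu=1,2$, there is a bounded linear map $\mathcal H:\mathcal U_0^{\nu+1}(E)\to\mathcal U_0^\nu(E)$ such that $g=\mathcal Hh$ satisfies $Lg_{ik}=\omega_{ik}g_{ik}+h_{ik}$ on $[-1,1]^m$.

*Proof.* Fix $j$, and put $\kappa=\lambda_j+\nu$ and $h^j=\chi_jR_jh$. Both $[h^j]_{j,\kappa}$ and $[h^j]_{j,\kappa+1}$ are at most $C\|h\|_{\nu+1}$. Take a smooth function $\Theta(\omega)$ that equals one for $\omega\le\kappa+\frac13$ and zero for $\omega\ge\kappa+\frac23$. Set

$$K_t(\omega)=\mathrm e^{-\omega t}\big(\Theta(\omega)-\mathbf 1_{t>0}\big),\qquad g^j(p)=\int_{\mathbb R}K_t\star h^j(\mathrm e^{tA}p)\,\mathrm dt.\tag{8}$$

One has $\|K_t\|_{H^1}\le C(|t|^{-1/2}+|t|^{1/2})\mathrm e^{-\gamma t}$, with $\gamma=\kappa+\frac23$ for $t<0$ and $\gamma=\kappa+\frac13$ for $t>0$. Apply (6) with the exponent $\kappa+1$ for $t<0$ and with $\kappa$ for $t>0$. Then (7) gives $[g^j]_{j,\kappa}\le C\|h\|_{\nu+1}$ on $\mathcal D$.

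The function $g^j$ depends only on $p^j$ and vanishes for $p_j=0$. Hence $g=\sum_jg^j$ satisfies $R_jg=g^j$. The equation follows by differentiating along $\mathrm e^{tA}p$, because $K_{0-}-K_{0+}=1$. ∎

*3) Change of Coordinates:* First, seek $\iota(p)=p+g(p)$ with $g=\mathcal HF(\iota)$ in the unit ball of $\mathcal U_0^2(X)$. In

$$F(\iota)-F(\tilde\iota)=\Big(\int_0^1DF(\tilde\iota+\tau(\iota-\tilde\iota))\,\mathrm d\tau\Big)(\iota-\tilde\iota)$$

both factors vanish at $p=0$, and the first has norm $O(\delta)$. The same is true for $\tilde\iota=0$. By Lemmas 1 and 2, the equation for $g$ is a contraction. Its solution satisfies $\|g\|_2\le C\delta$, and $\iota(\mathrm e^{tA}p)$ solves (3) while $\mathrm e^{tA}p\in[-1,1]^m$.

Next, seek an $\mathcal L(X_s,X)$-valued function $J$ with

$$J=I+\sum_jp_jJ_j+\mathcal Hh,\qquad h=\Big(DF(\iota)|_{X_s}-\sum_jp_jQ_j\Big)+DF(\iota)(J-I).\tag{9}$$

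By Lemma 1, both terms of $h$ lie in $\mathcal U_0^2$, with norms at most $C\delta$ and $C\delta\|J-I\|_1$. Thus (9) has a solution with $J(0)=I$ and $\|J-I\|_1\le C\delta$. By (S), it satisfies $LJ_{ik}=\omega_{ik}J_{ik}+(DF(\iota)J)_{ik}$ on $[-1,1]^m$.

Let $P$ be the orthogonal projection onto $X_u\oplus X_0$, and let $M=P+J(I-P)$. This function is invertible in $\mathcal U^1(\mathcal L(X))$ by a Neumann series. Define, pointwise in $p$,

$$N=M^{-1}DF(\iota)P,\qquad \mathbf F(y)=M^{-1}\big[F(\iota+My)-F(\iota)-DF(\iota)My\big].$$

Evaluate all coefficients along an orbit $p(t)=\mathrm e^{tA}p$ in $[-1,1]^m$. Then

$$\dot y=Ay+Ny+\mathbf F(y)\quad\Longrightarrow\quad x=\iota+My\ \text{ solves (3)}.\tag{10}$$

Indeed, $\dot y=Ay+w$ implies $\mathrm d_t(My)=AMy+DF(\iota)(M-P)y+Mw$. For finite modal truncations of $y$ this follows from the equation for $J$. It passes to the limit in the integrated modal equations.

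Let $Y=\mathcal U^1(X)$, which contains $X$ isometrically as the constant functions. Apply Taylor's formula and Lemma 1 with $\Theta=D^2F$. This shows that $\mathbf F$ is a $C^1$ map from the ball $\|y\|_Y<10$ into $Y$, with

$$\mathbf F(0)=0,\qquad D\mathbf F(0)=0,\qquad\|D\mathbf F(y)-D\mathbf F(\tilde y)\|\le C\delta\|y-\tilde y\|_Y.\tag{11}$$

## IV. Construction of the Conjugacy

*1) Green Operators:* For $\gamma\in\mathbb R$ put

$$G_\gamma(t)=\mathrm e^{(\gamma-A)t}\big(\mathbf 1_{A<\gamma}-\mathbf 1_{t>0}\big).$$

These operators are diagonal and have norm at most one. The function $w(t)=\int G_\gamma(\tau-t)h(\tau)\,\mathrm d\tau$ solves $\dot w=(A-\gamma)w+h$.

For integers $n\ge4$, let $E_n$ be the spectral projection of $-A$ for the band $[n,n+1)$. Put $\mu_n=n+\sigma$ with a fixed $\sigma\in[2,3)$. Choose $\sigma$ so that $\kappa-\mu_n$ is never a nonnegative eigenvalue of $A$ when $\kappa$ is one of the numbers $0,\lambda_j,\lambda_j+1$ with $j\le m$. Let $L_n$ be the space $L_1(\mathbb R;Y)$ with the weight $\mathrm e^{\mu_nt}$.

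The next lemma allows corrections from different bands to be summed in $\ell_2$ rather than $\ell_1$.

**Lemma 3 (Almost orthogonality).** There are linear maps $\Gamma_n:L_n\to Y$ with $\|\Gamma_n\|\le C$ that have the following properties. Here $(\mathcal G_nh)(t)=\Gamma_nh(\cdot+t)$, and all sums are finite.

(a) If $h$ is continuous, then $y(t)=(\mathcal G_nh)(t)(p(t))$ solves $\dot y=Ay+Ny+h(t)(p(t))$ while $p(t)=\mathrm e^{tA}p\in[-1,1]^m$.

(b) If $\mathrm e^{\mu_nt}\|h_n(t)\|\le c_n\ell_n(t)$ with $0\le\ell_n\le1$ and $\int\ell_n\le1$, then $\|\sum\Gamma_nh_n\|\le C(\sum c_n^2)^{1/2}$.

(c) Suppose that $h_n(t)=0$ for $t>0$ and $\mathrm e^{\mu_nt}\|h_n(t)\|\le\alpha_n(t)\beta_n(t)$, with $0\le\alpha_n\le2$ and $\int\alpha_n\le2/n$. Then $\|\sum\Gamma_nh_n\|^2\le C\sum\int_{-\infty}^0\alpha_n\beta_n^2\,\mathrm dt$.

(d) Suppose that $\lambda_k-\lambda_{k+1}\to\infty$. If in (b) all terms satisfy $n\ge n_0$, $E_n\ne0$ and $E_nh_n=0$, then $C$ can be replaced by a constant that tends to zero as $n_0\to\infty$.

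*Proof.* Decompose $h(t)$ by (5), and multiply $R_jh(t)$ by $\chi_j$. This gives finitely many pieces $h^l(t)$ on $\mathbb R^m$ whose sum is $h(t)$ on $[-1,1]^m$. Assign the exponents $\kappa_l=0$, $\lambda_j$ and $\lambda_j+1$ to the constant, linear and remainder pieces, respectively. Define

$$(\Gamma_n^0h)(p)=\sum_l\int_{\mathbb R}G_{\kappa_l-\mu_n}(t)\,\mathrm e^{(\mu_n-\kappa_l)t}\,h^l(t)(\mathrm e^{tA}p)\,\mathrm dt.$$

Each piece keeps its type, so (6) gives $\|\Gamma_n^0\|\le C$. The associated function $\mathcal G_n^0h$ is continuous, because translation is continuous in $L_n$. It satisfies (a) without the term $Ny$.

The choice of $\sigma$ gives $\|PG_{\kappa_l-\mu_n}(t)\|\le\mathrm e^{-cn|t|}$ for some $c>0$. As $N=NP$, the operator $N\mathcal G_n^0$ has norm at most $C\delta/n$ on $L_n$. Therefore $\Gamma_n=\Gamma_n^0(I-N\mathcal G_n^0)^{-1}$ satisfies (a), and $\|\Gamma_n-\Gamma_n^0\|\le C/n$. By the Cauchy–Schwarz inequality, the differences $\Gamma_n-\Gamma_n^0$ obey (b)–(d). It remains to treat $\Gamma_n^0$.

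By the definition of the norm of $Y$ and duality in $X$, it suffices to estimate

$$\sum_n\int\|G_{\kappa-\mu_n}(t)\xi\|\ \mathrm e^{\mu_nt}\|h_n(t)\|\,\mathrm dt\tag{12}$$

for unit vectors $\xi\in X$ and $\kappa=\kappa_l$. With $\omega=\kappa-\lambda_i$ one has $\|G_{\kappa-\mu_n}(t)e_i\|\le\mathrm e^{-|\omega-\mu_n||t|}$. Summation over $n$ and orthogonality of the $e_i$ give

$$\sum_n\|G_{\kappa-\mu_n}(t)\xi\|^2\le C(1+|t|^{-1}).\tag{13}$$

On each half-line, $\|G_\gamma(t)\xi\|$ is nonincreasing in $|t|$. In case (b), the sum (12) is therefore at most

$$\sum_nc_n\int_{-1}^1\|G_{\kappa-\mu_n}(t)\xi\|\,\mathrm dt\le C\Big(\sum c_n^2\Big)^{1/2}\int_{-1}^1|t|^{-1/2}\mathrm dt.$$

In case (d), $\xi$ can be replaced by $(I-E_n)\xi$ in the $n$th term. Only modes with $|\omega-\mu_n|\ge\gamma_{n_0}$ then occur, where $\gamma_{n_0}\to\infty$. The bound (13) gains the factor $\mathrm e^{-\gamma_{n_0}|t|}$, and the last integral tends to zero.

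In case (c), apply the Cauchy–Schwarz inequality to (12) with the weights $\alpha_n$. For $t<0$, the vector $G_{\kappa-\mu_n}(t)e_i$ vanishes unless $\mu_n<\omega$. Hence

$$\sum_n\int_{-\infty}^0\alpha_n\|G_{\kappa-\mu_n}(t)e_i\|^2\mathrm dt\le\sum_{\mu_n<\omega}\min\Big\{\frac2n,\frac1{\omega-\mu_n}\Big\}\le C,$$

as is seen by splitting the sum at $\mu_n=\omega/2$. Orthogonality extends this bound to every unit vector $\xi$. ∎

*2) Linearizing Map:* The stable bands can now be added one at a time.

**Theorem 1 (Linearizing map).** Let Assumption 2 and (S) hold. There are an open ball $B$ around $0$ in $X_u\oplus X_s$ and a map $\Psi:B\to X$ with $\Psi(0)=0$ and the following properties.

1. The function $\Psi(\mathrm e^{tA}y)$ solves (3) as long as $\mathrm e^{tA}y$ stays in $B$.
2. The map $\Psi-I$ has Lipschitz constant at most $1/2$.
3. The Gâteaux derivative $D\Psi$ exists and is strongly continuous, and $D\Psi(0)=I$.

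If (D) also holds, then $\Psi$ is $C^1$ in the Fréchet sense.

*Proof.* Let $P_n=\sum_{k\le n}E_k$ and $\Pi_r=\sum_{k\ge r}E_k$. Starting from $V_3=0$, maps

$$V_n(s)=V_{n-1}(P_{n-1}s)+E_ns+v_n(s)\in Y$$

are constructed on the ball $\|s\|<2$ of the finite-dimensional space $P_nX$. The induction hypothesis is that the previous maps are $C^1$, vanish at zero, and have derivatives of norm at most $2$.

*Step 1: One band.* For $s\ne0$, let $s(t)=\mathrm e^{tA}s$ for $t\in\mathbb R$, and define $t_0<0$ by $\|s(t_0)\|=2$. Put

$$\ell_n(t)=\|s(t)\|\mathbf 1_{t>t_0},\qquad\alpha_n(t)=\|E_ns(t)\|\mathbf 1_{t>t_0}.$$

Then $\alpha_n\le\ell_n\le2\mathrm e^{-4(t-t_0)}\mathbf 1_{t>t_0}$ and $\int\alpha_n\le2/n$. With $W(t)=V_{n-1}(P_{n-1}s(t))$, consider

$$v=\mathcal G_nH,\qquad H(t)=\chi(\|s(t)\|)\big[\mathbf F(W(t)+E_ns(t)+v(t))-\mathbf F(W(t))\big],\tag{14}$$

where $H(t)=0$ for $t\le t_0$. Work with continuous $v:\mathbb R\to Y$ satisfying

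$$|v|_*:=\sup_t\mathrm e^{\mu_n(t-t_0)}\|v(t)\|\le3.$$

For $t>t_0$, the arguments of $\mathbf F$ have norm at most $9\mathrm e^{-4(t-t_0)}$. By (11) and $\mu_n<n+3$,

$$|\mathcal G_nH|_*\le C\delta\big(\|E_ns(t_0)\|+|v|_*\big),$$

and the Lipschitz constant with respect to $v$ is at most $C\delta$. Thus (14) has a unique solution, and $|v|_*\le\|E_ns(t_0)\|$. Since $\mu_n\ge n+1$, this implies

$$\|v(t)\|\le\alpha_n(t),\qquad t>t_0.\tag{15}$$

Define $v_n(s)=v(0)$ and $v_n(0)=0$. Uniqueness and translation invariance give $v(t)=v_n(s(t))$ for $t\ge0$.

By (11) and dominated convergence, $H\in L_n$ is a $C^1$ function of $(s,v)$. The fixed point lies in the interior of its ball, and $t_0$ is continuous in $s$. The implicit function theorem therefore shows that $v$ is $C^1$ in $s\ne0$.

*Step 2: The derivative.* Let $v_\xi$ be the derivative of $v$ in the direction $\xi\in P_nX$, and let $\xi(t)=\mathrm e^{tA}\xi$. With $y=W+E_ns(t)+v$, one has $v_\xi=\mathcal G_n(h_n^1+h_n^2+h_n^3)$, where

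$$h_n^1=\chi D\mathbf F(y)E_n\xi(t),\qquad h_n^2=\chi D\mathbf F(y)v_\xi.$$

The term $h_n^3$ collects the derivatives of $W$ and of the cutoff. By (11) and (15), $\|\chi D\mathbf F(y)\|\le C\delta\ell_n$ and $\|h_n^3\|\le C\delta\alpha_n\|\xi(t)\|$. Using $n+2\le\mu_n<n+3$ gives

$$\begin{aligned}
\mathrm e^{\mu_nt}\|h_n^1\|&\le C\delta\,\mathrm e^{-|t|}\|E_n\xi\|,\\
\mathrm e^{\mu_nt}\|h_n^3\|&\le C\delta\,\mathrm e^{-t}\|E_ns\|\|\xi\| &&(t>0),\\
\mathrm e^{\mu_nt}\|h_n^3\|&\le C\delta\,\alpha_n\beta_n &&(t<0),
\end{aligned}\tag{16}$$

where $\beta_n(t)=\mathrm e^{\mu_nt}\|\xi(t)\|\le\mathrm e^t\|\xi\|$ for $t<0$. Since $\int\ell_n\le1$, the contribution of $h_n^2$ to $v_\xi$ can be absorbed. This yields

$$\mathrm e^{\mu_nt}\|v_\xi\|\le C\delta c_n,\qquad \mathrm e^{\mu_nt}\|h_n^2\|\le C\delta c_n\ell_n,\qquad c_n=\|E_n\xi\|+\Big(\|E_ns\|+\frac1n\Big)\|\xi\|.\tag{17}$$

As $s\to0$, the terms $h_n^1$ and $h_n^3$ tend to zero in $L_n$ by dominated convergence. Hence $v_n$ is also $C^1$ at zero, with $Dv_n(0)=0$.

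*Step 3: Summation.* Now let $s,\xi\in X_s$ with $\|s\|<2$. Write $v_n(s)=v_n(P_ns)$, and apply Step 2 to $P_ns$ and $P_n\xi$. For $t<0$,

$$\beta_n^2\le\sum_{k\le n}\mathrm e^{2(n+1-k)t}\|E_k\xi\|^2,\qquad \alpha_n\le\|E_ns\|\mathrm e^{-(n+1)t}.$$

The integral $\int_{-\infty}^0\alpha_n\mathrm e^{2(n+1-k)t}\mathrm dt$ is at most $2/n$ for $k\le n<4k$. It is at most $2\|E_ns\|/n$ for $n\ge4k$. Consequently,

$$\sum_{n\ge n_0}\int_{-\infty}^0\alpha_n\beta_n^2\,\mathrm dt\le C\big(\|\Pi_{n_0/4}\xi\|^2+n_0^{-1/2}\|\xi\|^2\big).$$

Apply Lemma 3(c) to $h_n^3\mathbf 1_{t<0}$ and Lemma 3(b) to all other terms. The result is

$$\Big\|\sum_{n=n_0}^{n_1}Dv_n(s)\xi\Big\|\le C\delta\Big(\|\Pi_{n_0/4}\xi\|+\big(\|\Pi_{n_0}s\|+n_0^{-1/4}\big)\|\xi\|\Big).\tag{18}$$

This uses the induction hypothesis only for indices below $n_1$. For $n_0=4$ it gives $\|DV_{n_1}-I\|\le C\delta$, which closes the induction.

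The right side of (18) tends to zero as $n_0\to\infty$, uniformly on compact sets of $(s,\xi)$. Integration along segments shows that $V(s)=s+\sum_nv_n(s)$ converges uniformly on compact sets. The limit has a strongly continuous Gâteaux derivative, with $\|DV-I\|\le C\delta$ and $DV(0)=I$.

For $\|s\|\le1$ and $t\ge0$, the cutoff in (14) equals one, so the forcing terms telescope. Since $Ns=0$, Lemma 3(a) shows that $V_n(P_ns(t))(p(t))$ solves the equation for $y$ in (10). The same holds for the limit. Therefore

$$\Psi(p+s)=\iota(p)+M(p)\,V(s)(p)$$

has properties 1–3 on the unit ball. Here it is used that the evaluation map $Y\times\mathcal D\to X$ is $C^1$.

*Step 4: Norm continuity under (D).* By (15), empty bands contribute nothing. For large $n$, a nonempty band consists of one mode $e_k$, whose eigenvalue has distance $\gamma_k\to\infty$ from all others.

First, the $k$th column and the $k$th row of $J-I$ tend to zero in $\mathcal U^1$. For the $J_j$ this follows from (S), since the off-diagonal divisors tend to infinity and $(Q_j)_{kk}\to0$. For the off-diagonal part of $\mathcal Hh$ in (9) it follows from (8), since $|K_t(\omega)|\le\mathrm e^{-\gamma_k|t|}$ for $|\omega|\ge\gamma_k$ and large $k$. For the diagonal entry, (D) and Lemma 1 give

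$$\|h_{kk}\|_2\le o(1)+C\delta\|(J-I)e_k\|_1.$$

Absorbing the last term proves the claim for the column, and then for the row.

The $k$th row of $M^{-1}-I=-(M-I)M^{-1}$ thus tends to zero as well. The operator $D\mathbf F(y)$ is multiplication by $M^{-1}[DF(\iota+My)-DF(\iota)]M$. Hence (D) and Lemma 1 give $\|E_nD\mathbf F(y)e_k\|_Y\le\epsilon_n\to0$, uniformly for $\|y\|_Y<10$. From $\min\{\epsilon_n,\ell_n\}\le\epsilon_n^{1/8}\ell_n^{7/8}$ it follows that

$$\mathrm e^{\mu_nt}\|E_nh_n^1\|\le C\epsilon_n^{1/8}\mathrm e^{-|t|/2}\|E_n\xi\|.$$

Apply Lemma 3(b) to $E_nh_n^1$ and Lemma 3(d) to $(I-E_n)h_n^1$. This gives $\|\sum_{n\ge n_0}\Gamma_nh_n^1\|\le o(1)\|\xi\|$. Applied to a single translated term, it also gives $\mathrm e^{\mu_nt}\|\mathcal G_nh_n^1(t)\|\le o(1)\|E_n\xi\|$. So $\|E_n\xi\|$ can be replaced by $o(1)\|E_n\xi\|$ in (17).

Finally, $h_n^3\mathbf 1_{t<0}$ has norm at most $C\|\xi\|/n$ in $L_n$. By (D), this is summable over the nonempty bands. Altogether, (18) improves to the operator norm estimate

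$$\Big\|\sum_{n\ge n_0}Dv_n(s)\Big\|\le o(1)+C\|\Pi_{n_0}s\|,$$

where $o(1)$ is independent of $s$. Each finite sum of the $Dv_n$ is norm continuous, and $\|\Pi_{n_0}\tilde s\|\le\|\Pi_{n_0}s\|+\|\tilde s-s\|$. Hence $DV$ and $D\Psi$ are norm continuous. ∎

## V. Necessary and Sufficient Conditions

*1) Resonance Obstruction:* Both (R) and (R$_\infty$) follow from one lemma. It extends the mechanism of Hartman's example [10, Ch. IX] to solutions that spend a long time near the saddle.

**Lemma 4 (Obstruction).** Let Assumption 2 hold, and let $\lambda_j>0>\lambda_k$ and $\gamma=\lambda_j+\lambda_k$. Let $\vartheta$ be a smooth functional with $\vartheta(0)=0$ and $D\vartheta(0)=0$. Suppose that a Lipschitz functional $\zeta$ with $\zeta(0)=0$ satisfies

$$\mathrm d_t\zeta(x)=\gamma\zeta(x)+\vartheta(x)$$

along all solutions near $0$. Assume that $\gamma$ is not an eigenvalue of $A$, or that $\zeta$ is $C^1$ with $D\zeta(0)=0$. Then $D^2\vartheta(0)(e_j,e_k)=0$.

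*Proof.* Let $\eta>0$ be small and $T\ge1$. All constants are independent of both. On $[0,T]$ put

$$\sigma_j=\eta\mathrm e^{\lambda_j(t-T)},\qquad\sigma_k=\eta\mathrm e^{\lambda_kt},\qquad\ell=\sigma_j+\sigma_k.$$

Then $\int_0^T\ell\le C\eta$ and $T\sigma_j\sigma_k\le C\eta\ell$. For $l=j,k$, the equation

$$w_l(t)=e_l+\int_0^TG_{\lambda_l}(\tau-t)\,\sigma_l^{-1}F(\sigma_lw_l)\,\mathrm d\tau$$

is a contraction. It yields solutions $x_l=\sigma_lw_l$ of (3) with $w_l=e_l+O(\eta)$.

Seek a third solution $x=x_j+x_k+\sigma_j\sigma_kw$. For a map $\Theta$, write

$$\Delta\Theta=\frac{\Theta(x)-\Theta(x_j)-\Theta(x_k)}{\sigma_j\sigma_k}.$$

If $\Theta$ is $F$ or $\vartheta$, and if $\sup\|w\|=O(T)$, then Taylor's formula gives

$$\Delta\Theta=D^2\Theta(0)(e_j,e_k)+O(\eta)+O(\ell\|w\|),\tag{19}$$

with Lipschitz constant $O(\ell)$ in $w$. Thus $w(t)=\int_0^TG_\gamma(\tau-t)\Delta F\,\mathrm d\tau$ is a contraction on a ball $\sup\|w\|\le CT$, and it provides the solution $x$. If $\gamma$ is not an eigenvalue, then $G_\gamma$ decays exponentially and $\sup\|w\|\le C$.

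The equation for $\zeta$ gives $\mathrm d_t\Delta\zeta=\Delta\vartheta$. By (19),

$$\Delta\zeta\big|_0^T=T\,D^2\vartheta(0)(e_j,e_k)+O(\eta T).$$

Let $\Lambda_\eta$ be the Lipschitz constant of $\zeta$ on the ball of radius $C\eta$. Then

$$|\Delta\zeta|\le\frac{C}{\max\{\sigma_j,\sigma_k\}}+\Lambda_\eta\|w\|.$$

The first term is $C/\eta$ at both ends of the interval. In the second, either $\|w\|\le C$, or $\|w\|\le CT$ and $\Lambda_\eta\to0$ as $\eta\to0$. Divide by $T$, let $T\to\infty$, and then let $\eta\to0$. ∎

*2) Eigenfunctionals and Gâteaux Conjugacy:* Theorem 1 and Lemma 4 lead to the first characterization.

**Theorem 2 (Existence of Koopman coordinates).** Let Assumption 2 hold with $X_0=\{0\}$. Each of the following statements implies the next.

1. Condition (S) holds.
2. There is a Gâteaux conjugacy.
3. A principal eigenfunctional $\varphi_i$ exists for every $i$.
4. Condition (R) holds.

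If the set of differences $\{\lambda_i-\lambda_k\}$ has no finite accumulation point, then all four are equivalent. In particular, they are equivalent for system (1) under Assumption 1.

*Proof.* Assume 1. The map $\Psi$ of Theorem 1 is bi-Lipschitz onto an open set. Its inverse $\Phi$ satisfies (4), by uniqueness of solutions and continuation in $t$. For $x=\Psi(y)$ one has

$$\Psi\big(y+\tau D\Psi(y)^{-1}\xi\big)=x+\tau\xi+o(\tau).$$

Since $\Phi$ is Lipschitz, it has the Gâteaux derivative $D\Psi(y)^{-1}$. This is strongly continuous, because $D\Psi$ is strongly continuous and its inverses are uniformly bounded.

Assume 2, and put $\varphi_i=\langle\Phi,e_i\rangle$. Let $S$ be the time-one map of (3). It is $C^1$ near zero, and $DS(x)$ is compact by Duhamel's formula and the compactness of $\mathrm e^{tA}$. On a neighborhood independent of $i$, equation (4) gives

$$D\varphi_i[x]=\mathrm e^{-\lambda_i}D\varphi_i[S(x)]\,DS(x).\tag{20}$$

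The gradient of $\varphi_i$ is bounded and weakly continuous. By (20) and compactness it is norm continuous, so $\varphi_i$ is $C^1$.

Assume 3, and let $\lambda_i=\lambda_j+\lambda_k$ with $\lambda_j>0>\lambda_k$. Lemma 4 with $\zeta=\langle\cdot,e_i\rangle-\varphi_i$ and $\vartheta=\langle F,e_i\rangle$ gives $(Q_j)_{ik}=0$.

Finally, assume 4 and the condition on the differences. The nonzero divisors in (S) then have modulus at least some $c>0$. Choose $K\in H^1(\mathbb R)$ with $K(\omega)=(\lambda_j-\omega)^{-1}$ for $|\lambda_j-\omega|\ge c$. By (7), $J_j=K\star Q_j$ satisfies (S). For system (1), the condition on the differences follows from (2). ∎

*3) Conjugacy by a Diffeomorphism:* At high frequencies, the linearized reaction term of (1) acts through its spatial mean

$$\theta(x)=\int_0^1\partial_xf(z,x(z))\,\mathrm dz.$$

Indeed, (2) shows that $\phi_k^2-1$ tends to zero in the dual of $H^1$. Therefore

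$$\langle he_k,e_k\rangle-\int_0^1h\,\mathrm dz=\int_0^1h(\phi_k^2-1)\,\mathrm dz=o(1)\|h\|_{H^1}.\tag{21}$$

The effect of this mean accounts for the second condition in the main result.

**Theorem 3 ($C^1$ conjugacy).** Let Assumption 1 hold. System (1) with $u=0$ has a $C^1$ conjugacy in $H^1(0,1)$ if and only if (R) and (R$_\infty$) hold.

*Proof.* Put $\psi=\mathcal A^{-1}f_2$. Integrals without limits are taken over $0<z<1$.

*Sufficiency.* The mean $\theta$ is removed by adding one state. For $(w,b)\in X\oplus\mathbb R$, set $\beta=b+\int\psi w$ and $x=\mathrm e^\beta w$. Consider

$$\dot w=Aw+\hat F,\qquad \dot b=\theta(x)-\int f_2w-\int\psi\hat F,\qquad \hat F=\mathrm e^{-\beta}F(x)-\theta(x)w.\tag{22}$$

Along its solutions $\dot\beta=\theta(x)$, so $x$ solves (1). System (22) satisfies Assumption 2 with the linear part $A\oplus0$. For $b=0$, its quadratic terms are

$$\tfrac12f_2w^2-\Big(\int f_2w\Big)w\qquad\text{and}\qquad\tfrac12\int(f_3-f_2\psi)w^2+2\int f_2w\int\psi w.$$

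Polarize them at $(e_j,e_k)$ with $\lambda_j>0>\lambda_k$. The term $(\int f_2w)w$ contributes only to the modes $j$ and $k$, whose eigenvalues differ from $\lambda_j+\lambda_k$. The last term contributes

$$2\big(\lambda_j^{-1}+\lambda_k^{-1}\big)\int f_2e_j\int f_2e_k,$$

which vanishes if $\lambda_j+\lambda_k=0$. Thus condition (R) for (22) consists exactly of (R) and (R$_\infty$) for (1). The last paragraph of the proof of Theorem 2 does not use hyperbolicity, so (22) satisfies (S).

To verify (D), regard $\hat F$ as a function of $(w,\beta)$. The diagonal entry of the derivative of the nonlinearity of (22) at the mode $e_k$ is

$$\int\partial_xf(\cdot,x)(\phi_k^2-1)\;-\;\mathrm e^\beta\langle w,e_k\rangle\int\partial_x^2f(\cdot,x)e_k\;+\;\langle\partial_\beta\hat F,e_k\rangle\int\psi e_k.$$

By (21) and $\|e_k\|_{L_2}\to0$, this tends to zero together with its first two derivatives, uniformly near the origin. The spectral requirements in (D) follow from (2).

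Theorem 1 now gives a $C^1$ map $y\mapsto(w,b)$ that sends solutions of $\dot y=Ay$ to solutions of (22). The composition $y\mapsto\mathrm e^\beta w$ is $C^1$ and has derivative $I$ at zero. Its local inverse is the required conjugacy.

*Necessity.* Condition (R) follows from Theorem 2. Let $\Psi=\Phi^{-1}$, and choose $r>0$ with $\|D\Psi-I\|\le1/2$ on the ball of radius $2r$. For $\|y\|<r$ define

$$q_i(y)=r^{-1}\langle\Psi(y+re_i)-\Psi(y),e_i\rangle,\qquad d_i(y)=\langle D\Psi(y)e_i,e_i\rangle.$$

These functions take values in $[\frac12,\frac32]$. The $q_i$ are uniformly Lipschitz. The $d_i$ are equicontinuous, because $D\Psi$ is norm continuous. Since $X$ is separable, both converge pointwise along a subsequence. The limit $q$ is Lipschitz, and the limit $d$ is continuous.

Let $y(t)=\mathrm e^{tA}y$ stay in the ball of radius $r$ for $0\le t\le T$. For large $i$, put

$$w_i(t)=\frac{\Psi(y(t)+r\mathrm e^{\lambda_it}e_i)-\Psi(y(t))}{r\mathrm e^{\lambda_it}}.$$

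Then $\|w_i\|\le3/2$ and $\dot w_i=(A-\lambda_i)w_i+B_i(t)w_i$. The multipliers $B_i(t)$ are uniformly bounded in $H^1$, and they converge there to $\partial_xf(\cdot,\Psi(y(t)))$ for $t>0$.

Let $\gamma_i\to\infty$ be the distance of $\lambda_i$ from the other eigenvalues. Integrate the modes below $\lambda_i$ from time $0$ and those above $\lambda_i$ from time $T$. This bounds the part of $w_i(t)$ orthogonal to $e_i$ by

$$C\big(\mathrm e^{-\gamma_it}+\mathrm e^{-\gamma_i(T-t)}+\gamma_i^{-1}\big).$$

Together with (21), it follows that

$$\mathrm d_t\langle w_i,e_i\rangle=\theta(\Psi(y(t)))\,\langle w_i,e_i\rangle+o(1),$$

where the error is bounded and tends to zero for $0<t<T$. Moreover, $\langle w_i(0),e_i\rangle=q_i(y)$. For $t>0$, Fréchet differentiability gives $\langle w_i(t),e_i\rangle-d_i(y(t))\to0$. Passing to the limit yields

$$d(y(t))=q(y)\exp\int_0^t\theta(\Psi(y(\tau)))\,\mathrm d\tau.$$

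Letting $t\to0$ shows that $d=q$. Hence the functional

$$\zeta(x)=\ln q(\Phi(x))-\ln q(0)-\int\psi x$$

is Lipschitz near zero. Along solutions it satisfies

$$\mathrm d_t\zeta(x)=\vartheta(x):=\theta(x)-\int f_2x-\int\psi F(x).$$

Here $\vartheta(0)=0$, $D\vartheta(0)=0$ and $D^2\vartheta(0)(e_j,e_k)=\int(f_3-f_2\psi)e_je_k$. Since zero is not an eigenvalue, Lemma 4 with $\gamma=0$ gives (R$_\infty$). ∎

*Remark 1.* By (2), only finitely many index combinations occur in (R) and (R$_\infty$). If $a$ is replaced by $a+c$, then for all $c\in\mathbb R$ outside a locally finite set the equilibrium is hyperbolic and no combination occurs. For these $c$, a $C^1$ conjugacy exists for every admissible $f$. ◁

## VI. Koopman Modal System Representation

The modal model of [8] is derived there under the hypothesis that smooth eigenfunctionals exist. The next theorem establishes it under (R) alone, including the existence of the boundary value in its input term.

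**Theorem 4 (Exact modal representation).** Let Assumption 1 and (R) hold. There are a neighborhood $U$ of $0\in H^1(0,1)$ and principal eigenfunctionals such that $x\mapsto(\varphi_i[x])_{i\ge1}$ is bi-Lipschitz from $U$ onto an open subset of $\ell_2$. Their functional derivatives $\delta_x\varphi_i[x]$ with respect to the $L_2$ pairing belong to $H^1$ and depend continuously on $x$. For continuous $u$, every weak solution $x\in C([0,T];U)$ of (1) satisfies

$$\mathrm d_t\varphi_i[x]=\lambda_i\varphi_i[x]+g_i[x]\,u,\qquad g_i[x]=\rho\,(\delta_x\varphi_i[x])(1),\tag{23}$$

and $g_i[0]\ne0$ for all $i$.

*Proof.* Take $\varphi_i=\langle\Phi,e_i\rangle$ from Theorem 2. The first claim follows from Parseval's identity.

Let $H^{-1}$ denote the dual of $H^1$ with respect to the $L_2$ pairing. Multiplication by an $H^1$ function is bounded on $H^{-1}$, $L_2$ and $H^1$. For $0<t\le1$, the operator $\mathrm e^{t\mathcal A}$ has norm $O(t^{-1/2})$ from $H^{-1}$ to $L_2$ and from $L_2$ to $H^1$. Apply Duhamel's formula to the variational equation on $[0,\frac12]$ and on $[\frac12,1]$. This shows that $DS(x)$ extends to an element of $\mathcal L(H^{-1},H^1)$ that is norm continuous in $x$. By (20), $\delta_x\varphi_i[x]$ therefore lies in $H^1$ and is continuous in $x$, on a neighborhood independent of $i$.

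The weak form of (1) is $\dot x=\mathcal Ax+F(x)+\rho u\,\delta_1$ in $H^{-1}$, where $\delta_1$ is evaluation at $z=1$. Its right side is continuous in $t$. The mean value formula for $\varphi_i$ thus gives

$$\mathrm d_t\varphi_i[x]=\big\langle\delta_x\varphi_i[x],\mathcal Ax+F(x)\big\rangle_{H^1,H^{-1}}+g_i[x]u.$$

The uncontrolled solution starting at any point of $U$ identifies the first term as $\lambda_i\varphi_i[x]$. Finally, $\delta_x\varphi_i[0]$ is a nonzero multiple of $\phi_i$, and $\phi_i(1)\ne0$ because $\phi_i'(1)=0$. ∎

## VII. Examples

*1) Constant Coefficients:* Let $\rho=1$, let $a$ be constant, and let $f$ be independent of $z$. Number the modes from zero, so that $\cos(k\pi z)$ has the eigenvalue $a-\pi^2k^2$. Assume that none of these vanishes. Condition (R$_\infty$) holds by orthogonality.

A resonance in (R) requires $j<i<k$. For such indices, the integral of the three cosines is nonzero only if $k=i+j$. The resonance then reads $a=2\pi^2jk$, with $j\ge1$ and $k>2j$. Taking $j=1$ produces every even multiple of $\pi^2$ from $6\pi^2$ on. By Theorem 3, a $C^1$ conjugacy exists if and only if

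$$f''(0)=0\qquad\text{or}\qquad a/\pi^2\notin\{6,8,10,\dots\}.$$

This proves the conjugacy hypothesis in $H^1$ for the example $\dot x=x''+0.5x+0.5x^2$ of [8]. In contrast, the origin of

$$\dot x=x''+6\pi^2x+x^2$$

is hyperbolic, but Lemma 4 shows that its unstable eigenvalue $2\pi^2=5\pi^2-3\pi^2$ has no $C^1$ principal eigenfunctional. Hyperbolicity alone therefore does not justify the modal model.

*2) Resonance at Infinite Frequency:* Consider

$$\dot x=x''+\tfrac{\pi^2}2x+\cos(\pi z)\,x^3.$$

Since $f_2=0$, condition (R) holds, and Theorem 4 provides a complete set of $C^1$ eigenfunctionals. The two largest eigenvalues are $\pm\pi^2/2$, and the corresponding integral in (R$_\infty$) equals $3\sqrt2$. Hence no conjugacy is a $C^1$ diffeomorphism. In particular, "Gâteaux" cannot be replaced by "$C^1$" in Theorem 2.

*3) Several Space Dimensions:* Consider $\dot x=\Delta x+ax\pm x^3$ on a smooth bounded domain in $\mathbb R^d$, $d\le3$, with Dirichlet or Neumann conditions. Assumption 2 holds on $X=D(\Delta)\subset H^2$, and (S) holds with $J_j=0$. Theorem 2 gives a Gâteaux conjugacy whenever the constant $a$ is not an eigenvalue of $-\Delta$, for any number of unstable modes.

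On the torus $\mathbb R^d/\mathbb Z^d$ with any $d$, take constant $a$, smooth $f$ and $X=H^l$ with an integer $l>d/2$. The eigenvalue differences lie in $4\pi^2\mathbb Z$. Thus the four statements of Theorem 2 are equivalent whenever the origin is hyperbolic.

## VIII. Concluding Remarks

For system (1) under Assumption 1, finitely many integrals decide both the existence of $C^1$ principal eigenfunctionals and the existence of a linearizing diffeomorphism. The results are local, and they assert neither uniqueness nor higher regularity of the eigenfunctionals. When the eigenvalue differences accumulate, (S) is sufficient and (R) is necessary for a Gâteaux conjugacy, and the exact condition is not determined here. A further question is whether extended dynamic mode decomposition can be made to converge to such eigenfunctionals together with the input terms in (23).
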